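\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{mathtools,amssymb,amsmath,bm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{scenario}{Scenario}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dirac}{\bm{\delta}}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sinc}{sinc}

\title{\bf Phase-based Robust System Identification with Minimax Guarantees under Concurrent Attacks and Noise of Unknown Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

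\begin{document}
\maketitle

\begin{abstract}
A system under attack is also subject to its ordinary noise. When both act at once, the known guarantees for identification have an error floor, unless the attacks are large enough to be told apart from the noise. We show that the floor can be removed. We consider a linearly parameterized nonlinear system driven by i.i.d.\ noise of unknown distribution and by history-dependent attacks that occur with any probability $p<0.5$. We construct an estimator from the phase of the empirical characteristic function of the residuals, and prove that it is consistent from a single trajectory of length $T$. It needs no symmetry or density of the noise and no separation of the attacks. For stable, excited systems with sub-Gaussian disturbances and fixed $p$, its error is $\OO(p/\sqrt{\log T})$, which is minimax optimal even among estimators that know the noise distribution. The same estimator has error $\tilde\OO(1/\sqrt T)$ if the noise is uniform or the attacks are absent, and exponentially small error if the noise is absent. Finally, if the distribution of the zero-mean independent noise may vary with time, we prove that no consistent estimator exists.
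\end{abstract}

\section{Introduction}

A model of a power network or an industrial plant often has to be learned during operation, from one record that an adversary may have influenced. We study this task for the system
\begin{equation}\label{sys}
x_{t+1}=\bar A\phi(x_t)+w_t,\qquad t=0,\dots,T-1,
\end{equation}
with state $x_t\in\R^n$, disturbance $w_t\in\R^n$, and known basis functions $\phi:\R^n\to\R^m$. The rows $\bar a_1^\top,\dots,\bar a_n^\top$ of $\bar A$ are to be estimated from $x_0,\dots,x_T$.

Two pure regimes are well understood. Under \textit{\textbf{persistent independent noise}}, least-squares has error $\OO(1/\sqrt T)$ \cite{simchowitz}. Under \textit{\textbf{sparse adversarial attacks}} of probability $p<0.5$, the $\ell_1$-norm estimator is exact after finitely many steps \cite{prevailing}. Kim and Lavaei \cite{huber} showed that the Huber estimator with threshold $\mu$ serves in either regime, with errors $\OO(1/\sqrt T)$ and $\OO(\mu)$, respectively.

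Real systems face both disturbances together, and this case is much harder. In the journal version of their work \cite{composite}, Kim and Lavaei prove that minimizing any convex, coercive, even loss of the residuals is then inconsistent. They propose to detect the attacked samples and discard them, which is consistent when attacked and clean samples are perfectly separable. An adversary can avoid separation by attacking at the scale of the noise. This leaves the basic question open: \textit{can the system be learned when the attacks hide inside noise whose distribution is unknown?}

\textbf{Contribution. } We show that it can, provided that the noise distribution does not change with time.
\begin{enumerate}
\item We give an estimator that is consistent for every $p<0.5$ and every i.i.d.\ noise whose characteristic function is nonzero almost everywhere. Its finite-time error adapts to both $p$ and the noise distribution (Theorem~\ref{thm:main}).
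\item For stable, excited systems with sub-Gaussian disturbances, we show that the minimax error at a fixed attack probability is of order $p/\sqrt{\log T}$. Not knowing the noise distribution costs nothing in this rate (Theorems~\ref{thm:subg} and~\ref{thm:lower}).
\item If the independent zero-mean noise need not be identically distributed, as is allowed in \cite{huber,composite}, every estimator has an error floor of order $p$ (Theorem~\ref{thm:imposs}).
\end{enumerate}

Other guarantees for noisy dynamical systems with corrupted data \cite{kanakeri,robustlds} use different corruption models and do not vanish at a fixed corruption rate. In static regression, consistency is known for outliers that ignore the covariates \cite{dorsi}, and for covariate-dependent outliers when the noise is Gaussian and the covariates are i.i.d.\ and unbounded \cite{adaptive}. Our attacks depend on the state, and our features may be bounded.

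The closest statistical work concerns location estimation under mean-shift contamination. Cai and Jin \cite{caijin} use the phase of the empirical characteristic function for this purpose. Kotekal and Gao \cite{kotekal} found the minimax rate for Gaussian noise, which has the same form as ours, and our Theorem~\ref{thm:lower} adapts the frequency-matching idea of these two papers. General noise is treated in \cite{meanshift,kalavasis}. In these works the noise distribution is known, up to scale in the Gaussian case. Some such knowledge is unavoidable for a location parameter, because the contaminated distribution could itself be the noise distribution.

We instead cancel the unknown noise by comparing different regions of the state space. Cancelling a common factor is familiar from blind channel identification \cite{xu}, and unknown noise has been handled under other structural assumptions in \cite{delaigle,gassiat}. What is new here is that sparsity of the attacks alone makes the comparison informative, up to $p=0.5$, by a winding argument that survives zeros of the noise spectrum (Lemma~\ref{lem:wind}).

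\textbf{Outline. } Section~\ref{sec:form} states the model, Section~\ref{sec:est} the estimator, and Section~\ref{sec:main} the results. Sections~\ref{sec:p1}--\ref{sec:p3} contain the proofs, and Section~\ref{sec:concl} concludes.

\textbf{Notation. } We write $\jj=\sqrt{-1}$, $\Arg\in(-\pi,\pi]$ for the principal argument, $\Leb$ for Lebesgue measure, and $\dirac_x$ for a point mass. The $i^{\text{th}}$ entry of $x$ is $x^{(i)}$. The Euclidean and operator norms are $\|\cdot\|$, and $\|\cdot\|_1$ is the total variation norm of a measure. Time averages are $\av{u_t}=\frac1T\sum_{t=0}^{T-1}u_t$, where $T\ge2$. We set $\|X\|_{\psi_2}=\inf\{s>0:\E\exp(X^2/s^2)\le\ee\}$. The letters $c,C$, and $\OO(\cdot)$ within proofs, stand for absolute constants. The notation $\tilde\OO$ hides logarithms.

\section{Problem Formulation and Core Assumptions}\label{sec:form}

Let $\F_t$ be the sigma-algebra generated by $x_0,\dots,x_t$. Following \cite{composite}, we write $w_t=e_t+k_t$, where $e_t$ is the noise and $k_t$ is the attack.

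\begin{scenario}[Attacks with Stationary Noise]\label{sc:stat}
For all $t$ and $i$, the noise $e_t^{(i)}$ is independent of $(\F_t,k_t^{(i)})$ and has an unknown distribution $P_i$ that does not depend on $t$. Moreover, $\PP(k_t^{(i)}\ne0\mid\F_t)\le p<0.5$.
\end{scenario}

\begin{scenario}[Attacks with Time-varying Noise]\label{sc:vary}
This is Scenario~\ref{sc:stat}, except that the distribution of $e_t^{(i)}$ may depend on $t$ and is required to have mean zero.
\end{scenario}

The adversary may know $\bar A$, the noise distribution and the entire past, but not the current noise. The probability bound is imposed on each coordinate separately, so some coordinate may be under attack at every time.

Put $z_t=\phi(x_t)$, $\tilde z_t=z_t-\av{z_t}$ and $\Sigma=\av{\tilde z_t\tilde z_t^\top}$. Given a scale $\Lambda$ and a condition number $K$, our general theorem uses only the excitation event
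\begin{equation}\label{event}
\mathcal E=\Bigl\{\Sigma\succeq\frac{\Lambda^2}{K^2}I,\ \ \sup_{\|v\|=1}\av{(v^\top z_t)^4}\le\Lambda^4\Bigr\}.
\end{equation}
The following assumptions make this event likely.

\begin{assumption}[System Stability]\label{as:stab}
The map $\phi$ is $L$-Lipschitz, $\phi(0)=0$, and $\|\bar A\|\le\rho$ with $\rho L<1$.
\end{assumption}

\begin{assumption}[Sub-Gaussian Disturbance]\label{as:subg}
Each $x_0^{(i)}$, and each $w_t^{(i)}$ conditionally on $\F_t$, has $\psi_2$-norm at most $\sigma$.
\end{assumption}

\begin{assumption}[Centered Excitation]\label{as:exc}
For some $\lambda>0$ and all $t\ge1$, $\mathrm{Cov}(\phi(x_t)\mid\F_{t-1})\succeq\lambda^2I$.
\end{assumption}

\begin{remark}
These are the assumptions of \cite{huber}, with a covariance in place of a second moment. Centering is needed to exclude constant features. Indeed, suppose that $v^\top\phi(x_t)=1$ for all $t$. An attack that adds $1$ with probability $p$ then produces the same trajectory as an unattacked system with row $\bar a_i+pv$ and another i.i.d.\ noise of the same mean. For $\phi(x)=x$, Assumption~\ref{as:exc} holds if $e_t$ is independent of $(\F_t,k_t)$ and has covariance at least $\lambda^2I$.
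\end{remark}

\section{Phase-based System Identification}\label{sec:est}

Rows are estimated separately. Fix $i$, write $\bar a=\bar a_i$, and let $\chi=\chi_i$ be the characteristic function of $P_i$. Let $G_t$ be the conditional distribution of $k_t^{(i)}$ given $\F_t$, and let $g_t$ be its characteristic function. For a candidate $a$, with $\Delta=\bar a-a$, Scenario~\ref{sc:stat} gives
\begin{equation}\label{cf}
\E\bigl[\ee^{\jj\omega(x_{t+1}^{(i)}-a^\top z_t)}\mid\F_t\bigr]=\chi(\omega)\,\ee^{\jj\omega\Delta^\top z_t}g_t(\omega).
\end{equation}
Each $g_t$ belongs to the convex set $\mathcal G_p$ of functions $1-p+pq$, where $q$ is a characteristic function. Fix $0<\gamma\le1-2p$. Every $g\in\mathcal G_p$ satisfies $\re g\ge\gamma$ and $|g|\le1$, and hence
\begin{equation}\label{sector}
|g|\ge\gamma,\qquad|\Arg g|\le\pi/2-\gamma.
\end{equation}
The three factors in \eqref{cf} thus behave differently. The phase due to the noise is the same at every state. The phase due to the attack is bounded. The phase due to the model error varies with the state and grows linearly in $\omega$. This is enough for identifiability.

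\begin{proposition}\label{prop}
Let $\chi,\chi'$ be characteristic functions, with $\chi\neq0$ on a dense set, and let $g_1,g_2,g_1',g_2'\in\mathcal G_p$. If $\chi(\omega)\ee^{\jj\omega u_s}g_s(\omega)=\chi'(\omega)g_s'(\omega)$ for all $\omega$ and $s=1,2$, then $u_1=u_2$.
\end{proposition}
\begin{proof}
We have $\ee^{\jj\omega(u_1-u_2)}=g_1'g_2/(g_1g_2')$ on a dense set, and therefore everywhere. By \eqref{sector}, the continuous argument of the right side that vanishes at $0$ is bounded by $2\pi$. It equals $\omega(u_1-u_2)$, so $u_1=u_2$.
\end{proof}

We now define the estimator. Its inputs are $\gamma$, a bound $R\ge\max_i\|\bar a_i\|$, a confidence level $\delta\in(0,1)$, the scale $\Lambda$, and an integer $K\ge\max\{K_0,1/\gamma\}$, where $K_0$ is a large absolute constant. It is given neither $p$ nor $P_i$. Replacing $(\phi,\bar A,R)$ by $(\phi/\Lambda,\Lambda\bar A,\Lambda R)$, we take $\Lambda=1$ here and in Section~\ref{sec:p1}. Set
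\begin{gather*}
\eta=K^{50}\sqrt{\frac{m+\log(nT/\delta)}{T}},\\
\ell=\lceil\log_2(8nT/\delta)\rceil,\qquad N=\lceil\exp(K^{37})\rceil\,\ell.
\end{gather*}
For a weight function $f$, define
\[
S_f(a,\omega)=\av{f(z_t)\,\ee^{\jj\omega(x_{t+1}^{(i)}-a^\top z_t)}}.
\]
We use the weight $1$, the vector weight $\tilde z=z-\av{z_t}$, and the \textit{windows}
\[
f(z)=(1-K^5|v^\top z-b|)_+,
\]
with unit direction $v$ and position $b\in K^{-5}\mathbb Z\cap[-K^2,K^2]$. A window is \textit{heavy} if $\av{f(z_t)}\ge K^{-12}$. All random draws below are uniform and independent, and undefined updates are skipped.

\medskip\noindent\textbf{Stage I (phase regression).} Start from $a^0=0$. For $h=1,\dots,2T$, let $\beta_h=2^{h-T}K^{-3}/R$ and proceed as follows.
\begin{enumerate}
\item Draw $\ell$ frequencies from $[\beta_h/2,\beta_h]$. Let $\omega_h$ be one that maximizes $|S_1(a^{h-1},\omega)|$, and let $s_h$ be the maximum. If $s_h<K^8\eta$, leave the loop.
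\item Obtain $a^h$ from $a^{h-1}$ by applying $T$ times the update
\begin{equation}\label{newton}
a\leftarrow a+\frac1{\omega_h}\Sigma^{-1}\im\frac{S_{\tilde z}(a,\omega_h)}{S_1(a,\omega_h)}.
\end{equation}
\end{enumerate}
We choose among the completed rounds by a form of Lepski's method \cite{lepski}. Let $r_h(q)=K^3(q+\eta/s_h)/\omega_h$, and let $\hat q$ be the least $q\ge0$ such that $\|a^h-a^{h'}\|\le r_h(q)+r_{h'}(q)$ for all $h,h'$. Return the $a^h$ with the least $r_h(\hat q)$, projected onto $\{\|a\|\le R\}$. If no round was completed, return $0$.

\medskip\noindent\textbf{Stage II (search and phase test).} Take the output of Stage I as the \textit{center}. For $h=1,\dots,T$, let $\epsilon=\epsilon_h=4R2^{-h}$ and proceed as follows.
\begin{enumerate}
\item Run $N$ walks of $K^{36}$ steps from the center. A step draws $\omega\in[0,K^{21}/\epsilon]$ and $\iota\in\{\pm1,\pm\jj\}$, and sets
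\[
a\leftarrow\Pi\Bigl(a+K^{-18}\epsilon\,\frac{\re(\iota S_{\tilde z}(a,\omega))}{\|S_{\tilde z}(a,\omega)\|}\Bigr),
\]
where $\Pi$ projects onto the ball of radius $\epsilon$ about the center. Let $\mathcal A$ consist of the center and all visited points.
\item Draw $N$ test frequencies from $[0,K^2/\epsilon]$. Call $a\in\mathcal A$ \textit{refuted} if there are $a'\in\mathcal A\setminus\{a\}$, heavy windows $f_1,f_2$ with direction $(a'-a)/\|a'-a\|$, and a test frequency $\omega$ such that
\begin{equation}\label{refute}
\min_{s=1,2}|S_{f_s}(a,\omega)|\ge K^2\eta,\quad
\Bigl|\Arg\frac{S_{f_1}(a,\omega)}{S_{f_2}(a,\omega)}\Bigr|\ge\pi-\gamma.
\end{equation}
\item If the center is refuted and some point of $\mathcal A$ is not, move the center to such a point.
\end{enumerate}
The final center is the estimate $\hat a_i$.

\section{Main Results: Consistency without Separability}\label{sec:main}

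The error depends on how far in frequency the noise spectrum stays above the sampling error. With $\tau=K^{-21}\ee^{-13/\gamma^2}$, let $\kappa_i(B)$ be the largest $\kappa\in[0,1]$ such that
\begin{equation}\label{kappa}
\Leb\{\omega\in[0,B']:|\chi_i(\omega)|<\kappa\}\le\tau B'\quad\forall B'\in(0,B].
\end{equation}
The exceptional set allows $\chi_i$ to have zeros.

\begin{theorem}\label{thm:main}
Consider Scenario~\ref{sc:stat} with $1-2p\ge\gamma$ and $\max_i\|\bar a_i\|\le R$. Let $B_1,\dots,B_n>0$ be any numbers with $\kappa_i(B_i)\ge K^{16}\eta$. Outside an event of probability at most $\delta$, the event $\mathcal E$ implies that, for all $i$,
\begin{equation}\label{mainbound}
\|\hat a_i-\bar a_i\|\le K^{30}\Bigl[\frac1{\Lambda B_i}\Bigl(p+\frac{\eta}{\kappa_i(B_i)}\Bigr)+R2^{-T}\Bigr].
\end{equation}
If $p\le K^{-8}$, the output of Stage I also satisfies \eqref{mainbound}.
\end{theorem}

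\begin{remark}
If $\chi_i\ne0$ almost everywhere, then $\kappa_i(B)>0$ for all $B$. Every fixed $B$ is then admissible for large $T$, so the estimator is consistent whenever $\PP(\mathcal E)\to1$ (take $\delta=1/T$). Beyond $\mathcal E$, nothing is assumed about the size of the attacks. Since $B_i$ is not an input, one estimator attains all of the following rates on $\mathcal E$, with everything except $T$ held fixed.
\begin{itemize}
\item \textit{No attacks, any noise.} A small fixed $B$ gives $\tilde\OO(T^{-1/2})$.
\item \textit{Attacks, no noise.} Here $\kappa_i\equiv1$, which gives $\OO(2^{-T})$.
\item \textit{Attacks, uniform noise.} Here $\kappa_i(B)$ is at least a constant times $1/(1+B)$. Taking $B\asymp1/\eta$ gives $\tilde\OO(T^{-1/2})$.
\item \textit{Attacks, Laplace noise.} Here $\kappa_i(B)\asymp1/(1+B^2)$. Taking $B\asymp\eta^{-1/2}$ gives $\tilde\OO(T^{-1/4})$.
\end{itemize}
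We do not claim that these rates are optimal for the individual distributions.
\end{remark}

The next theorem holds uniformly over sub-Gaussian disturbances, with no condition on the noise spectrum.

\begin{theorem}\label{thm:subg}
Consider Scenario~\ref{sc:stat} with $1-2p\ge\gamma$, and suppose that Assumptions~\ref{as:stab}--\ref{as:exc} hold. For a suitable absolute constant $C_0$, take
\[
R=\frac1L,\quad\Lambda=\frac{C_0\sqrt nL\sigma}{1-\rho L},\quad K\ge\max\Bigl\{K_0,\frac1\gamma,\frac{2\Lambda}\lambda\Bigr\}.
\]
If $T\ge K^{170}(m+\log(nT/\delta))^6$, then with probability at least $1-2\delta$, for all $i$,
\[
\|\hat a_i-\bar a_i\|\le K^{32}\Bigl[\frac\sigma\Lambda\Bigl(\eta+\frac{p}{\sqrt{\log(\ee+p/\eta)}}\Bigr)+\frac{2^{-T}}L\Bigr].
\]
If $\phi(x)=x$ and Assumption~\ref{as:subg} holds along every unit direction, the factor $\sqrt n$ may be removed from $\Lambda$.
\end{theorem}

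The slow rate is intrinsic. Both lower bounds use the system
\begin{equation}\label{hard}
x_{t+1}=\begin{bmatrix}0&\theta\\0&0\end{bmatrix}x_t+w_t,\quad x_0=0,\quad0\le\theta\le\tfrac12,
\end{equation}
in which $w_t^{(2)}$ is an independent uniform random sign.

\begin{theorem}\label{thm:lower}
Let $0\le p<0.5$. For every $T$ and every estimator $\hat\theta$, there is an instance of \eqref{hard} in Scenario~\ref{sc:stat}, with $P_1=\mathcal N(0,1)$, such that
\[
|\hat\theta-\theta|\ge c\Bigl(\frac1{\sqrt T}+\frac p{\sqrt{\log(\ee+Tp^2)}}\Bigr)
\]
with probability at least $1/3$. The instance satisfies Assumptions~\ref{as:stab}--\ref{as:exc} with absolute constants.
\end{theorem}

With the other parameters fixed, Theorems~\ref{thm:subg} and~\ref{thm:lower} agree up to a constant factor for $T^{-1/3}\le p\le(1-\gamma)/2$. For smaller $p$, they agree up to a factor of order $\sqrt{\log T}$. The last theorem shows that stationarity of the noise cannot be dropped.

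\begin{theorem}\label{thm:imposs}
Let $0<p<0.5$. For every sequence of estimators $\hat\theta_T$, there is an instance of \eqref{hard} in Scenario~\ref{sc:vary} such that
\[
\limsup_{T\to\infty}\PP\bigl(|\hat\theta_T-\theta|\ge p/16\bigr)\ge1/2.
\]
The instance has bounded noise and attacks, and satisfies Assumptions~\ref{as:stab}--\ref{as:exc} with absolute constants.
\end{theorem}

\begin{remark}
Stage I takes $\mathrm{poly}(n,m,T,\log\frac1\delta)$ elementary operations on real numbers. Stage II takes $\exp(\mathrm{poly}(K))$ times such a polynomial. For linear systems as in the last sentence of Theorem~\ref{thm:subg}, $K$ depends only on $\gamma$, $\rho$ and $\sigma/\lambda$, so the time is polynomial in the dimension. In general, $K$ may grow with $n$. The powers of $K$ were chosen to simplify the proofs. They are far too large for practical use, and we report no experiments.
\end{remark}

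\section{Proof of Theorem~\ref{thm:main}}\label{sec:p1}

Fix a row, and write $B=B_i$ and $\kappa=\kappa_i(B)\ge K^{16}\eta$. Since $K\ge K_0$, any absolute constant can be absorbed into a positive power of $K$. On $\mathcal E$, we have $K^{-2}I\preceq\Sigma\preceq I$, and for unit $v$,
\begin{equation}\label{moments}
\av{(v^\top z_t)^2}\le1,\qquad\av{(v^\top\tilde z_t)^4}\le16.
\end{equation}
Throughout, $\Delta=\bar a-a$, $\xi=\omega\Delta$, and
\[
M_f(a,\omega)=\av{f(z_t)\ee^{\jj\xi^\top z_t}g_t(\omega)}.
\]
We first control the sampling error.

\begin{lemma}\label{lem:conc}
Outside an event of probability at most $\delta/(2n)$, the event $\mathcal E$ implies
\begin{equation}\label{acc}
\|S_f(a,\omega)-\chi(\omega)M_f(a,\omega)\|\le\eta
\end{equation}
for all drawn frequencies $\omega$, all $a$ with $\|\xi\|\le K^{22}$, and all $f$ equal to $1$, $\tilde z$, or a window.
\end{lemma}
\begin{proof}
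The distributions of the frequencies do not depend on the data. We may therefore draw them all in advance and fix one of them. The variables $\varepsilon_t=\ee^{\jj\omega w_t^{(i)}}-\chi(\omega)g_t(\omega)$ are martingale differences with $|\varepsilon_t|\le2$, and
\[
S_f-\chi M_f=\av{f(z_t)\ee^{\jj\xi^\top z_t}\varepsilon_t}.
\]
Let $I_t$ be the indicator that $\sum_{s\le t}(v^\top z_s)^4\le T$ for all unit $v$. It is $\F_t$-measurable and equals $1$ on $\mathcal E$. On every trajectory, $\av{I_t(v^\top z_t)^4}\le\|v\|^4$ for all $v$.

Let $\vartheta=(\xi,v,b)$ range over $\|\xi\|\le K^{22}$, $\|v\|\le1$, $|b|\le K^2$. Consider in turn the three families $F_\vartheta(z)=f(z)\ee^{\jj\xi^\top z}$ with $f=1$, $f=v^\top z$, and $f=(1-K^5|v^\top z-b|)_+$. By Cauchy--Schwarz, on every trajectory, $\av{I_t|F_\vartheta(z_t)|^2}\le1$ and
\[
\av{I_t|F_\vartheta(z_t)-F_{\vartheta'}(z_t)|^2}^{1/2}\le CK^5\|\vartheta-\vartheta'\|.
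\]
Hoeffding's lemma, applied conditionally at each time, shows that the real and imaginary parts of $\av{I_tF_\vartheta(z_t)\varepsilon_t}$ have $\psi_2$-norm at most $CT^{-1/2}$. Likewise, their increments have $\psi_2$-norm at most $CK^5T^{-1/2}\|\vartheta-\vartheta'\|$. The index set has dimension $2m+1$ and diameter $\OO(K^{22})$. Dudley's inequality in tail form \cite[Sec.~8.1]{vershynin} bounds the supremum by
\[
CK^{27}\sqrt{(m+\log(1/\delta'))/T}
\]
with probability $1-\delta'$. The weight $\tilde z$ is covered by the first two families, since $\|\av{z_t}\|\le1$ on $\mathcal E$. There are $2T\ell+TN(K^{36}+1)$ frequencies, so the union bound needs only $\log(1/\delta')\le CK^{37}\log(nT/\delta)$. The resulting bound is at most $\eta$.
\end{proof}

From now on we fix a trajectory in $\mathcal E$, and probabilities refer to the draws of the estimator. The next lemma treats rare attacks, for which the phase in \eqref{cf} can be linearized.

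\begin{lemma}\label{lem:one}
Let $p\le K^{-8}$. Outside an event of probability at most $2T2^{-\ell}$, \eqref{acc} implies that Stage I has error at most $K^4(p+\eta/\kappa)/B+K^7R2^{-T}$.
\end{lemma}
\begin{proof}
Suppose that $\|\xi\|\le K^{-3}$. Using $|g_t-1|\le2p$, \eqref{moments} and Taylor's formula, we obtain
\begin{align*}
\ee^{-\jj\xi^\top\av{z_t}}M_1&=1+\OO(\|\xi\|+p),\\
\ee^{-\jj\xi^\top\av{z_t}}M_{\tilde z}&=\jj\Sigma\xi+\OO(\|\xi\|^2+p).
\end{align*}
In particular, $1/2\le|M_1|\le1$, and hence
\begin{equation}\label{visible}
|\chi|/2-\eta\le|S_1|\le|\chi|+\eta.
\end{equation}

We show by induction that $\beta_h\|a^{h-1}-\bar a\|\le K^{-3}$, which is clear for $h=1$. If round $h$ is completed, then $|\chi(\omega_h)|\ge s_h/2$ by \eqref{visible}, and $\varrho:=p+\eta/s_h\le2K^{-8}$. At frequency $\omega_h$, the two expansions and \eqref{acc} give
\[
S_{\tilde z}/S_1=\jj\Sigma\xi+\OO(\|\xi\|^2+\varrho).
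\]
The update \eqref{newton} therefore replaces $\xi$ by a vector of norm at most
\[
CK^2(\|\xi\|^2+\varrho)\le\|\xi\|/2+CK^2\varrho\le K^{-3}.
\]
After $T$ updates, $\|\xi\|\le2^{-T}+2CK^2\varrho\le K^3\varrho$, because $\varrho\ge\eta\ge2^{-T}$. Thus
\[
\|a^h-\bar a\|\le r_h(p)\le2K^{-5}/\omega_h.
\]
Since $\beta_{h+1}\le4\omega_h$, the induction continues.

It follows that $\hat q\le p$. For every completed round $h$, the selected point is within $2r_h(p)$ of $a^h$, and so has error at most $3r_h(p)$. Projection does not increase the error.

If $B<\beta_1$, the claimed bound exceeds the trivial bound $2R$. Otherwise, consider the rounds with $\beta_h\le B$. By \eqref{kappa}, each draw satisfies $|\chi|\ge\kappa$ with probability at least $1/2$. Except with probability $2T2^{-\ell}$, each of these rounds contains such a draw. Then \eqref{visible} gives $s_h\ge\kappa/3$, so all of them are completed. The last one has $\omega_h\ge\min\{B,\beta_{2T}\}/4$, and its value of $3r_h(p)$ gives the claim.
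\end{proof}

For larger $p$, linearization fails. We show next that many frequencies still reveal a direction toward $\bar a$. The proof expands the Huber score in sinusoids, in the spirit of corrected scores \cite{stefanski}. It then uses the fact behind the noiseless analysis of \cite{huber}: clean steps outweigh attacked steps.

\begin{lemma}\label{lem:descent}
Let $d=\|\bar a-a\|>0$. The set of $\omega\in[0,K^{10}/d]$ with $|\Delta^\top M_{\tilde z}(a,\omega)|\ge K^{-6}d$ has measure at least $K^{-10}/d$.
\end{lemma}
\begin{proof}
Let $u_t=\Delta^\top\tilde z_t/d$ and $U(s)=\av{u_t\ee^{\jj su_t}g_t(s/d)}$. Then $|U|\le1$ and $|\Delta^\top M_{\tilde z}(a,s/d)|=d|U(s)|$. By H\"older's inequality,
\[
\av{|u_t|}\ge\av{u_t^2}^{3/2}\av{u_t^4}^{-1/2}\ge K^{-3}/4.
\]
Let $H_\mu'(x)=\max\{-\mu,\min\{x,\mu\}\}$ be the Huber score. With $\mu=K^{-5}$, put $\Psi=\mu^{-1}H_\mu'-\mu H_{1/\mu}'$. Then $|\Psi|\le1$ and $x\Psi(x)\ge|x|-\mu-\mu x^2$. The identity $\int_0^\infty s^{-2}\sin(xs)\sin(ys)\,ds=\frac\pi2\min\{x,y\}$, for $x,y\ge0$, yields
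\begin{gather*}
\Psi(x)=\int_0^\infty W(s)\sin(sx)\,ds,\\
W(s)=\frac2{\pi s}\bigl(\sinc(\mu s)-\sinc(s/\mu)\bigr),
\end{gather*}
where $\sinc x=\sin x/x$. We have $|W(s)|\le\min\{K^5,2/s,2K^5/s^2\}$, so $\int_0^\infty|W|\le3+20\log K\le K$. By Fubini's theorem and $G_t(\{0\})\ge1-p$,
\begin{align*}
\int_0^\infty W\,\im U\,ds&=\Bigl\langle u_t\int\Psi(u_t+k/d)\,G_t(dk)\Bigr\rangle\\
&\ge(1-2p)\av{|u_t|}-2\mu\\
&\ge K^{-4}/4-2K^{-5}.
\end{align*}
The range $s>K^{10}$ contributes at most $2K^{-5}$, and the set where $|U|<K^{-6}$ contributes at most $K^{-5}$. The remaining set therefore contributes at least $K^{-5}$. As the integrand is at most $K^5$, this set has measure at least $K^{-10}$.
\end{proof}

To reject a wrong candidate, we need a frequency at which two windows have opposite phases. Continuity provides one, as in Proposition~\ref{prop}. However, $g$ can vary arbitrarily fast, so the adversary might try to hide the crossing where $\chi$ is small. The following key lemma rules this out, whatever the size of the attacks.

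\begin{lemma}\label{lem:wind}
Let $g_1,g_2\in\mathcal G_p$ and $u>0$. The set
\[
D=\{\omega:|\omega u+\Arg g_1(\omega)-\Arg g_2(\omega)-\pi|<\gamma/2\}
\]
lies in $(0,2\pi/u)$ and has measure at least $\ee^{-13/\gamma^2}/u$.
\end{lemma}
\begin{proof}
By rescaling, assume $u=1$. The inclusion follows from \eqref{sector}. If $g$ is the characteristic function of $(1-p)\dirac_0+pQ$, then $\log(g/(1-p))$ is the Fourier transform of the real measure
\[
\sum_{r\ge1}\frac{(-1)^{r+1}}r\Bigl(\frac p{1-p}\Bigr)^rQ^{*r},
\]
whose total variation is at most $\log\frac{1-p}{1-2p}\le\log\frac1\gamma$. Hence
\[
\Arg g_1(\omega)-\Arg g_2(\omega)=\int\sin(\omega x)\,\nu(dx)
\]
for a real measure $\nu$ with $\|\nu\|_1\le\Gamma:=2\log(1/\gamma)$. Define
\[
Z(\zeta)=\zeta-\pi-\jj\int\mathrm{sgn}(x)\,\ee^{\jj\zeta|x|}\nu(dx),\qquad\im\zeta\ge0.
\]
This function is continuous, is holomorphic for $\im\zeta>0$, and satisfies $|Z(\zeta)-\zeta+\pi|\le\Gamma$. Moreover, $D=\{\omega\in\R:|\re Z(\omega)|<\gamma/2\}$.

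Let $V(x+\jj y)=\ee^{-\pi y/\gamma}\cos(\pi x/\gamma)$ for $|x|<\gamma/2$, and let $V=0$ elsewhere. It is continuous, nonnegative, and harmonic where it is positive, so it is subharmonic. Thus $V\circ Z$ is subharmonic in the upper half-plane and continuous up to the boundary. It is at most $\ee^{\pi\Gamma/\gamma}$, and it vanishes on $\R\setminus D$.

By the intermediate value theorem, there is a real $s$ with $\re Z(s+\jj)=0$. At this point, $\im Z\le1+\Gamma$. A bounded subharmonic function is at most the Poisson integral of its boundary values, so
\begin{align*}
\ee^{-\pi(1+\Gamma)/\gamma}\le V(Z(s+\jj))&\le\frac1\pi\int_D\frac{\ee^{\pi\Gamma/\gamma}\,d\omega}{1+(\omega-s)^2}\\
&\le\ee^{\pi\Gamma/\gamma}\Leb(D).
\end{align*}
Finally, $\pi(1+2\Gamma)/\gamma\le4\pi/\gamma^2<13/\gamma^2$.
\end{proof}

Excitation supplies the two windows to be compared.

\begin{lemma}\label{lem:windows}
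In every direction $v$, there are two heavy windows whose positions differ by at least $1/K$.
\end{lemma}
\begin{proof}
Let $y_t=v^\top z_t$. The $2K^7+1$ windows sum to $1$ when $|y_t|\le K^2$. If the claim fails, all heavy positions are within $1/(2K)$ of some number $b_0$. All heavy windows then vanish when $|y_t-b_0|>0.6/K$. The fraction of such times is therefore at most $(2K^7+1)K^{-12}+K^{-8}\le3K^{-5}$. Since $|y_t|\le2$ for at least $15/16$ of the times, $|b_0|\le3$, and so $\av{(y_t-b_0)^4}^{1/2}\le16$. By Cauchy--Schwarz,
\[
K^{-2}\le\av{(y_t-b_0)^2}\le0.36K^{-2}+16\sqrt3K^{-5/2},
\]
which is false for $K\ge K_0$.
\end{proof}

We can now analyze Stage II.

\begin{lemma}\label{lem:two}
Let $d_0$ be the error of Stage I. Outside an event of probability at most $2T2^{-\ell}$, \eqref{acc} implies
\[
\|\hat a_i-\bar a\|\le3\min\bigl\{K^{11}d_0,\ \max\{K^{21}/B,\,2R2^{-T}\}\bigr\}.
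\]
\end{lemma}
\begin{proof}
For a heavy window $f$, write $\av f=\av{f(z_t)}$ and $g_f=\av{f(z_t)g_t}/\av f\in\mathcal G_p$. In a round with radius $\epsilon$, call a point \textit{accurate} if its error is at most $K^{-11}\epsilon$.

\textbf{Step 1: Accurate points are never refuted.} For an accurate point and a test frequency, $\|\xi\|\le K^{-9}$. By Cauchy--Schwarz,
\begin{equation}\label{local}
\Bigl|\frac{M_f}{\av f}-g_f\Bigr|\le\frac{\av{f(z_t)|\xi^\top z_t|}}{\av f}\le\frac{\|\xi\|}{\sqrt{\av f}}\le K^{-3}.
\end{equation}
Recall that $|g_f|\ge\gamma\ge1/K$. If $|S_f|\ge K^2\eta$, then \eqref{acc} and \eqref{local} show that $\chi\ne0$ and that $S_f$ has argument $\Arg\chi+\Arg g_f+\OO(K^{-2})$. The term $\Arg\chi$ cancels in a ratio. By \eqref{sector}, $|\Arg(S_{f_1}/S_{f_2})|\le\pi-2\gamma+\OO(K^{-2})<\pi-\gamma$, so \eqref{refute} fails.

In Steps 2 and 3, we consider a round in which $\epsilon\ge K^{21}/B$ and the center has error at most $\epsilon$. All candidates then have error at most $2\epsilon$, so \eqref{acc} applies to them.

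\textbf{Step 2: The search finds an accurate point.} Consider a step from a point with error $d\in[K^{-11}\epsilon,\epsilon]$. Call it \textit{favorable} if $\omega$ is in the set of Lemma~\ref{lem:descent}, $|\chi(\omega)|\ge\kappa$, and $\iota$ maximizes $\re(\iota\Delta^\top S_{\tilde z})$. Call all steps from other points favorable.

Since $K^{10}/d\le K^{21}/\epsilon\le B$, \eqref{kappa} shows that the favorable frequencies have measure at least $(K^{-10}-\tau K^{10})/d\ge K^{-10}/(2\epsilon)$. Each step is thus favorable with conditional probability at least $K^{-32}$. An entire walk is favorable with probability at least $K^{-32K^{36}}\ge\exp(-K^{37})$. Except with probability $2^{-\ell}$, one of the $N$ walks is favorable.

In a favorable step with $d$ in the above range, $\|M_{\tilde z}\|\le1$ and \eqref{acc} give $\|S_{\tilde z}\|\le2|\chi|$ and $|\Delta^\top S_{\tilde z}|\ge K^{-6}d|\chi|/2$. The step is $\alpha v$ with $\alpha=K^{-18}\epsilon$, $\|v\|\le1$, and $\Delta^\top v\ge K^{-6}d/6\ge K\alpha/6$. Therefore
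\[
\|\Delta-\alpha v\|^2\le d^2-K\alpha^2/3+\alpha^2\le d^2-\alpha^2.
\]
The ball contains $\bar a$, so projection does not increase the error. As $\epsilon^2/\alpha^2=K^{36}$, a favorable walk visits an accurate point $a^\circ$. We fix this point before the test frequencies are drawn.

\textbf{Step 3: Points with error above $\epsilon/2$ are refuted.} Let $a\in\mathcal A$ be such a point, and write $a^\circ-a=dv$ with $\|v\|=1$ and $\epsilon/3\le d\le2\epsilon$. Take windows $f_1,f_2$ in direction $v$ from Lemma~\ref{lem:windows}, with positions $b_1>b_2$. Then $u=d(b_1-b_2)$ lies in $[\epsilon/(3K),4K^2\epsilon]$.

Let $0\le\omega\le K^2/\epsilon$. On the support of $f_s$, we have $\omega d|v^\top z-b_s|\le2K^{-3}$. Since $\bar a-a=dv+(\bar a-a^\circ)$, the bound in \eqref{local} for $a^\circ$ gives
\[
\bigl|M_{f_s}(a,\omega)/\av{f_s}-\ee^{\jj\omega db_s}g_{f_s}(\omega)\bigr|\le3K^{-3}.
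\]
If $\omega$ is a test frequency with $|\chi(\omega)|\ge\kappa$, it follows that $|\chi M_{f_s}|\ge K^3\eta/2$. Hence $|S_{f_s}|\ge K^2\eta$, and $S_{f_1}/S_{f_2}$ has argument
\[
\omega u+\Arg g_{f_1}(\omega)-\Arg g_{f_2}(\omega)+\OO(K^{-2}).
\]
If $\omega$ also lies in the set $D$ of Lemma~\ref{lem:wind}, then it refutes $a$.

We have $D\subset(0,2\pi/u)$ and $2\pi/u\le K^2/\epsilon\le B$. By \eqref{kappa}, the frequencies in $D$ with $|\chi|\ge\kappa$ have measure at least $(\ee^{-13/\gamma^2}-2\pi\tau)/u$. Each test frequency falls among them with probability at least $\ee^{-13K^2}/(8K^4)\ge\exp(-K^3)$. The probability that all test frequencies miss them for some $a\in\mathcal A$ is at most $N(K^{36}+1)\exp(-N\ee^{-K^3})\le2^{-\ell}$.

\textbf{Step 4: Conclusion.} Exclude the exceptional events of all $T$ rounds. The first center has error at most $2R=\epsilon_1$. By Steps 1--3, the center at the start of round $h$ has error at most $\epsilon_h$, up to and including the first $h$ for which $\epsilon_h<K^{21}/B$ or $h=T+1$. From then on it moves by at most $\sum_{h'\ge h}\epsilon_{h'}\le2\epsilon_h$ in total. This proves the second bound.

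By Step 1, the initial center does not move before the first round with $\epsilon_h<K^{11}d_0$. From then on it moves by at most $2K^{11}d_0$. This proves the first bound.
\end{proof}

\textit{\textbf{Proof of Theorem~\ref{thm:main}}}: The exceptional events of Lemmas~\ref{lem:conc}, \ref{lem:one} and~\ref{lem:two} have total probability at most $\delta/(2n)+4T2^{-\ell}\le\delta/n$. If $p\le K^{-8}$, Lemma~\ref{lem:one} and the first bound of Lemma~\ref{lem:two} give \eqref{mainbound} for both stages. If $p>K^{-8}$, we use the second bound of Lemma~\ref{lem:two} and $3K^{21}\le K^{30}p$. A union bound over the rows and a return to the original scale complete the proof.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:subg}}\label{sec:p2}

We verify the event $\mathcal E$ and then bound $\kappa_i$ from below.

\begin{lemma}\label{lem:design}
In the setting of Theorem~\ref{thm:subg}, $\PP(\mathcal E)\ge1-\delta$.
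\end{lemma}
\begin{proof}
Let $r=C(m+\log(1/\delta))$. For martingale differences $X_t$, Burkholder's inequality gives $\|\av{X_t}\|_{L^r}\le CrT^{-1/2}\max_t\|X_t\|_{L^r}$. If $\|X_t\|_{L^r}\le Cr^2$, Markov's inequality then yields
\begin{equation}\label{burk}
|\av{X_t}|\le Cr^3/\sqrt T\le K^{-3}
\end{equation}
except with probability $\ee^{-r}$. We use \eqref{burk} for $\OO(9^m)$ sequences, indexed by a $1/4$-net of the unit sphere. The total failure probability is at most $\delta$.

Put $w_{-1}=x_0$. As in \cite[Lemma~2]{huber}, stability gives
\[
\|z_t\|\le L\sum_{s=0}^t(\rho L)^{t-s}\|w_{s-1}\|,
\]
so $\|v^\top z_t\|_{L^{2r}}\le C\sqrt r\Lambda$ for unit $v$. Apply \eqref{burk} to $\|w_{t-1}\|^4/(n^2\sigma^4)$ minus its conditional mean. This gives $\av{\|w_{t-1}\|^4}\le Cn^2\sigma^4$. By Minkowski's inequality, $\av{\|z_t\|^4}\le\Lambda^4$ if $C_0$ is large.

In the linear case, we use $x_t=\sum_{s=0}^t\bar A^{t-s}w_{s-1}$ and apply \eqref{burk} to the centered variables $(v^\top w_{t-1})^4/\sigma^4$. The seminorm $v\mapsto\av{(v^\top w_{t-1})^4}^{1/4}$ is at most $C\sigma$ on the net, and hence on the sphere. The bounds on $\|v^\top z_t\|_{L^{2r}}$ and $\av{(v^\top z_t)^4}$ follow without the factor $\sqrt n$.

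For the lower bound on $\Sigma$, write $z_t=\mu_t+\zeta_t$, where $\mu_t=\E[z_t\mid\F_{t-1}]$ for $t\ge1$ and $\mu_0=z_0$. Dropping the empirical variance of $v^\top\mu_t$, we have
\begin{align*}
v^\top\Sigma v\ge{}&\av{(v^\top\zeta_t)^2}+2\av{(v^\top\mu_t)(v^\top\zeta_t)}\\
&-2\av{v^\top z_t}\av{v^\top\zeta_t}.
\end{align*}
Apply \eqref{burk} to $(v^\top\zeta_t)^2/\Lambda^2$ minus its conditional mean, to $(v^\top\mu_t)(v^\top\zeta_t)/\Lambda^2$, and to $v^\top\zeta_t/\Lambda$. These are quadratic or linear forms in $v$, so the bounds extend from the net to the sphere at the cost of a factor $2$. Assumption~\ref{as:exc} and $|\av{v^\top z_t}|\le\Lambda$ now give $v^\top\Sigma v\ge\lambda^2/2-C\Lambda^2K^{-3}\ge\Lambda^2/K^2$.
\end{proof}

\begin{lemma}\label{lem:cartan}
Under Scenario~\ref{sc:stat} and Assumption~\ref{as:subg}, $\kappa_i(B)\ge\exp(-K^3\sigma^2B^2)$ for all $B>0$.
\end{lemma}
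\begin{proof}
The event $\{k_t^{(i)}=0\}$ has probability at least $1/2$ and is independent of $e_t^{(i)}$. Therefore $\int\exp(x^2/\sigma^2)P_i(dx)\le2\ee$. It follows that $P_i$ has second moment at most $2\sigma^2$, and that $\chi$ is entire with $|\chi(\zeta)|\le2\ee\exp(\sigma^2|\zeta|^2/4)$. If $B'\le1/(2\sigma)$, then $|\chi|\ge1-\sigma^2B'^2\ge\exp(-2\sigma^2B'^2)$ on $[0,B']$.

For larger $B'$, we use the minimum modulus theorem \cite[Ch.~I, Thm.~11]{levin}. It states that if $F$ is holomorphic on $|\zeta|\le2\ee B'$, $F(0)=1$ and $0<s\le1$, then
\[
\log|F(\zeta)|\ge-\Bigl(2+\log\frac{3\ee}{2s}\Bigr)\log\max_{|\zeta'|=2\ee B'}|F(\zeta')|
\]
for $|\zeta|\le B'$, outside disks whose radii sum to at most $4sB'$. Take $F=\chi$ and $s=\tau/8$. Since $\log(1/\tau)\le CK^2$, we get $|\chi|\ge\exp(-CK^2\sigma^2B'^2)$ on $[0,B']$, outside a set of measure at most $\tau B'$. Both cases imply \eqref{kappa} with the stated value.
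\end{proof}

\textit{\textbf{Proof of Theorem~\ref{thm:subg}}}: The condition on $T$ gives $\eta\le K^{-35}$. Choose $B_i^2=\log(\ee+p/\eta)/(2K^3\sigma^2)$. By Lemma~\ref{lem:cartan},
\[
\kappa_i(B_i)\ge(\ee+p/\eta)^{-1/2}\ge\sqrt\eta\ge K^{16}\eta.
\]
Also $\eta/\kappa_i(B_i)\le\ee\eta+p$. Substituting into \eqref{mainbound} and applying Lemma~\ref{lem:design} proves the theorem.\hfill$\blacksquare$

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:imposs}}\label{sec:p3}

In both proofs we compare $\theta=0$ with $\theta=\theta_1$ in \eqref{hard}, and only the first coordinate is attacked. At time $t$ we write $u=\theta_1x_t^{(2)}$, so $|u|\le\theta_1$. The adversary can compute $u$ under either hypothesis.

\textit{\textbf{Proof of Theorem~\ref{thm:lower}}}: Without attacks, the two trajectory distributions have Kullback--Leibler divergence at most $T\theta_1^2/2$. This is as small as we wish for $\theta_1=c/\sqrt T$.

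For the second term, let $p>0$, $B^2=64\log(\ee+Tp^2)$ and $\theta_1=cp/B$. Fix an even real Schwartz function $Y$ whose Fourier transform $\hat Y$ takes values in $[0,1]$ and equals $1$ on $[-2,2]$. Put $F(x)=BY(Bx)\ee^{-8x^2}$. Then $\hat F(\omega)=\E\hat Y((\omega+X)/B)$ with $X\sim\mathcal N(0,16)$. Hence $0\le\hat F\le1$, and $1-\hat F\le2\ee^{-B^2/32}$ on $[-B,B]$.

Let $D(x)=(1-p)(F(x-u)-F(x))$. Writing $D$ as an integral of $F'$ gives $\int\ee^{x^2}|D(x)|\,dx\le C|u|B\le p$ for small $c$. The positive and negative parts $D^\pm$ thus have a common mass $b\le p$. Define the probability measures
\begin{align*}
Q_0&=(1-b)\dirac_0+D^+,\\
Q_1&=(1-p)\dirac_u+(p-b)\dirac_0+D^-.
\end{align*}
Under $\theta=0$, draw $k_t^{(1)}\sim Q_0$. Under $\theta=\theta_1$, draw $u+k_t^{(1)}\sim Q_1$. Both attacks vanish with probability at least $1-p$ and have $\psi_2$-norm at most $C$. The assumptions hold with $L=\lambda=1$, $\rho=1/2$ and $\sigma=C$.

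Let $\varphi$ be the standard normal density. The conditional densities of $x_{t+1}^{(1)}$ are $Q_0*\varphi\ge\varphi/2$ and $Q_1*\varphi$. Their difference is $(1-p)(E(x-u)-E(x))$, where $E=\varphi-F*\varphi$. Fourier inversion gives $|E'|\le C\ee^{-B^2/32}$. We also have $|E'(x)|\le C\ee^{-0.42x^2}$, since $|\varphi'(x)|\le C\ee^{-0.45x^2}$ and $8y^2+0.45(x-y)^2\ge0.42x^2$. The difference is therefore at most $C|u|\min\{\ee^{-B^2/32},\ee^{-0.4x^2}\}$ in absolute value. Consequently,
\begin{align*}
\int\frac{(Q_1*\varphi-Q_0*\varphi)^2}{Q_0*\varphi}&\le Cu^2\ee^{-B^2/64}\int\frac{\ee^{-0.6x^2}}{\varphi(x)}\,dx\\
&\le\frac{Cc^2p^2}{\ee+Tp^2}.
\end{align*}
This integral bounds the divergence of one step. By the chain rule, the divergence of the trajectories is at most $Cc^2$.

For small $c$, Pinsker's inequality bounds the total variation distance by $1/3$ in both constructions. Thus every estimator errs by at least $\theta_1/2$, with probability at least $1/3$, under one of the two hypotheses. We use the construction with the larger $\theta_1$.\hfill$\blacksquare$

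\medskip
\textit{\textbf{Proof of Theorem~\ref{thm:imposs}}}: Let $\theta_1=p/8$. Given a deterministic sequence $s=(s_t)_{t\ge0}$ in $[-\frac12,\frac12]$, let $e_t^{(1)}=s_t+b_t$, where the $b_t\in\{\pm1\}$ are independent with mean $-s_t$. This noise is bounded, has mean zero, and has variance at least $3/4$.

We will average over independent uniform $s_t$. After averaging, $e_t^{(1)}$ has density $f(x)=(2-|x|)/2$ on $\frac12\le|x|\le\frac32$. The function $f$ has variation $3$, so $D=(1-p)(f(\cdot-u)-f)$ satisfies $\|D\|_1\le3|u|\le3p/8$. Given the sign of $s_t$, the averaged distribution of $b_t$ is
\[
J_+=\tfrac38\dirac_1+\tfrac58\dirac_{-1}\quad\text{or}\quad J_-=\tfrac58\dirac_1+\tfrac38\dirac_{-1}.
\]
Note that $\frac52J_--\frac32J_+=\dirac_1$.

A signed measure of total mass zero and norm at most $2$ is a difference of two probability measures, obtained by adding the same atom at $0$ to its positive and negative parts. We may thus choose probability measures $\nu_\pm^0,\nu_\pm^1$ on $[-3,3]$ with
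\[
\nu_-^0-\nu_-^1=\tfrac5pD*\dirac_{-1},\qquad\nu_+^0-\nu_+^1=-\tfrac3pD*\dirac_{-1}.
\]
Under $\theta=h\theta_1$, $h\in\{0,1\}$, the adversary attacks on an independent $\mathrm{Bernoulli}(p)$ coin. It draws $X\sim\nu^h_\pm$ according to the sign of $s_t$, with zero counted as positive, and sets $k_t^{(1)}=X-s_t-hu$. For each fixed $s$, this is an instance of Scenario~\ref{sc:vary} with $|k_t^{(1)}|\le4$, and Assumptions~\ref{as:stab}--\ref{as:exc} hold.

At an attack time, $x_{t+1}^{(1)}=X+b_t$. After averaging over $s$, the conditional distribution of $x_{t+1}^{(1)}$ given $\F_t$ is therefore
\[
(1-p)f(\cdot-hu)+\tfrac p2\bigl(\nu_+^h*J_++\nu_-^h*J_-\bigr).
\]
Its value at $h=1$ minus its value at $h=0$ is
\[
D-D*\dirac_{-1}*\bigl(\tfrac52J_--\tfrac32J_+\bigr)=0.
\]
The averaged trajectory distributions thus coincide for every $T$.

Let $\pi_T(s,h)$ be the probability of an error of at least $p/16$ in the instance $(s,h)$. Then $\E_s[\pi_T(s,0)+\pi_T(s,1)]\ge1$ for all $T$. By the reverse Fatou lemma, some $s$ satisfies $\limsup_T\pi_T(s,0)+\limsup_T\pi_T(s,1)\ge1$. One of the two instances with this $s$ proves the theorem.\hfill$\blacksquare$

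\section{Conclusion}\label{sec:concl}

A system under concurrent noise and sparse attacks can be identified without detecting the attacks and without knowing the noise distribution. Attacks of probability below $0.5$ shift the phase of the residual characteristic function by a bounded amount, whereas a model error makes the phase wind. The resulting estimator attains the minimax rate $p/\sqrt{\log T}$ for sub-Gaussian disturbances and is faster for rougher noise. If the noise distribution may vary arbitrarily with time, consistency is impossible. It remains open whether the running time can be made polynomial in $K$ for all $p<0.5$, and what the optimal rate is for each individual noise distribution.

\end{document}
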